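# The Delay per Hop on Long Paths of FIFO, Deadline, and Priority Schedulers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading-order delay of a flow that crosses $H$ identical links with FIFO, deadline-based, or priority scheduling. The cross traffic at the links consists of independent copies of a finite-state Markov-modulated fluid. At every load below one, the delay per hop converges almost surely to a constant, which depends on the through flow only through its rate $\rho_0$. For through flows with sub-Gaussian increments, we obtain upper and lower delay bounds that differ by $O(\delta^{-1}\sqrt H\log^{3/2}H)$, where $\delta$ is the spare capacity. Let $\rho_c$ and $v$ be the rate and asymptotic variance of the cross traffic. As $\delta\to0$, the constant is asymptotic to $v/((\rho_0+2\rho_c)\delta)$ for FIFO and for every fixed deadline offset, and to $v/(\rho_0\delta)$ for low priority. Thus, in heavy traffic, scheduling matters more on a long path than at a single link.

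## I. Introduction

The effect of a scheduling algorithm on delays is well understood at a single link. Suppose that a through flow with rate $\rho_0$ and independent cross traffic with rate $\rho_c$ share a link of capacity $C=\rho_0+\rho_c+\delta$. Let $v_0$ and $v$ be their asymptotic variances. For small $\delta$, heavy-traffic theory [1], [2] approximates the mean delay of the through flow by

$$
\frac{v+v_0}{2(\rho_0+\rho_c)\,\delta}\quad\text{(FIFO)},\qquad\qquad \frac{v+v_0}{2\rho_0\,\delta}\quad\text{(low priority)}. \tag{1}
$$

These expressions cannot simply be added along a path, since every link reshapes the through flow in a way that depends on the scheduler. It is not even evident that the delay per hop has a limit.

Whether scheduling matters on long paths was asked in [3], which introduced the class of $\Delta$-schedulers. Ghiassi-Farrokhfal, Liebeherr, and Burchard [4] derived closed-form end-to-end bounds for this class, and found that the bounds for different schedulers drift apart as the path grows. Their lower bounds concern deterministic, adversarial traffic. For random traffic, the comparison is between upper bounds, which grow as $H\log H$ on a path of $H$ nodes, as in [5]. Under independence assumptions, moment generating functions give $O(H)$ upper bounds [6]. Martingale methods give sharper bounds for schedulers at a single node [7], and refined tail bounds are available for tandems without cross traffic [8]. None of these results identifies the actual delay per hop of a scheduler.

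This paper does so for identical nodes whose cross flows are independent Markov-modulated fluids. For every $\Delta$-scheduler and every $\delta>0$, we prove that the end-to-end delay is $wH+o(H)$, where the constant $w$ does not depend on the burstiness of the through flow. We then obtain the counterpart of Eq. (1) for long paths. As $\delta\to0$,

$$
w\sim\frac{v}{(\rho_0+2\rho_c)\,\delta}\quad\text{(FIFO)},\qquad\qquad w\sim\frac{v}{\rho_0\,\delta}\quad\text{(low priority)}. \tag{2}
$$

If low priority costs a factor $r$ over FIFO in Eq. (1), it costs a factor $2r-1$ in Eq. (2). Every deadline scheduler with a fixed offset obeys the FIFO formula, and offsets of order $1/\delta$ interpolate continuously between high priority, FIFO, and low priority.

The closest earlier limit theorems concern single-class queues in series [9]–[11] and their Brownian analogue [12], [13]. These systems, like a low-priority flow, are described by last-passage percolation, and the second formula in Eq. (2) is the constant known from the Brownian model. Their analysis uses min-plus linearity and subadditivity. FIFO and deadline schedulers are not min-plus linear, because the amount of cross traffic that precedes a bit depends on when the bit arrives.

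We work instead with an exact sup-inf expression for the output of a node. It yields a comparison principle, from which we obtain concentration and approximate additivity of the backlog. This strategy comes from first-passage percolation [14] and its extensions to random games [15], [16]. The key contribution here is an estimate that is uniform in both the scheduler and the load, which permits an exchange of the limits $H\to\infty$ and $\delta\to0$. We evaluate the limit with the quasireversibility of Brownian nodes, due to Harrison and Williams [17], [18]. The invariant variance in that calculation is also what one would guess by iterating the departure approximations of Whitt [19].

In Sec. II we describe the model and the input-output relation of a node. In Sec. III we analyze a path with constant bit rate (CBR) through traffic. Sec. IV gives the results for general through traffic, and Sec. V proves Eq. (2). We compare schedulers in Sec. VI and conclude in Sec. VII.

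## II. Network Model and Framework

### A. Traffic

Time ranges over $\mathbb R$, traffic is fluid, and buffers are unlimited. We write $X(s,t)=X(t)-X(s)$, $[x]_+=\max\{x,0\}$, and $s\wedge t=\min\{s,t\}$.

The through flow traverses nodes $1,2,\dots$ in sequence. The cross traffic of node $h$ leaves the network after that node, and its arrivals are

$$
A_c^h(s,t)=\int_s^t\lambda(Z^h_\tau)\,d\tau .
$$

Here, the $Z^h$ are independent copies of a stationary, irreducible, continuous-time Markov chain with finitely many states. The function $\lambda\ge0$ is not constant, and has maximum $\lambda_{\max}$ and stationary mean $\rho_c$. Aggregates of Markov On-Off sources are an example. We set

$$
N^h(s,t)=A_c^h(s,t)-\rho_c(t-s),\qquad v=\lim_{t\to\infty}\frac{\operatorname{Var}N^h(0,t)}{t}>0 .
$$

The through arrivals $A_0$ are continuous and nondecreasing, with $A_0(0)=0$ and $A_0(t)/t\to\rho_0>0$ almost surely as $t\to\pm\infty$. They may depend on the cross traffic in any way.

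We call a continuous process $X$ *sub-Gaussian* if, for some constant $K_0$,

$$
\mathsf E\,e^{\theta X(s,t)}\le e^{K_0\theta^2(t-s)}\qquad\text{for all }\theta\in\mathbb R,\ s\le t. \tag{3}
$$

The through flow is called sub-Gaussian if $A_0(t)-\rho_0t$ has this property. This covers CBR flows and, as shown below, Markov-modulated fluids.

Each node has capacity $C=\rho_0+\rho_c+\delta$, where $0<\delta\le\delta_{\max}$ for an arbitrary fixed $\delta_{\max}$. The letter $K$ denotes constants that may change from line to line. They depend only on $\rho_0$, $\delta_{\max}$, the law of the cross traffic, and $K_0$. They never depend on $\delta$, the scheduler, the path length, or a violation probability.

Let $D^h$ be the through departures from node $h$, with $D^0=A_0$. The end-to-end backlog and delay are

$$
B_H(t)=A_0(t)-D^H(t),\qquad W_H(t)=\inf\{s\ge0\mid D^H(t+s)\ge A_0(t)\}.
$$

### B. The Output of a $\Delta$-Scheduler

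A $\Delta$-scheduler [3] is work-conserving and serves each flow in order of arrival. Through traffic arriving at time $a$ yields to exactly the cross traffic that arrives before $a+\Delta$. FIFO corresponds to $\Delta=0$, and Earliest-Deadline-First to a finite $\Delta$. The through flow has low priority if $\Delta=\infty$ and high priority if $\Delta=-\infty$. All nodes use the same $\Delta$.

Consider one node with through arrivals $A$ and cross arrivals $A_c$, and define

$$
S(s,t)=C(t-s)-A_c(s,t),\qquad S_a(s,t)=C(t-s)-A_c\bigl(s\wedge(a+\Delta),\,t\wedge(a+\Delta)\bigr).
$$

For $\Delta=-\infty$ the last term is zero. Both functions are additive over adjacent intervals, $S_a\ge S$, and $S_a$ is nonincreasing in $a$ and in $\Delta$.

Suppose that the node starts empty at time $u\ge-\infty$. We apply the precedence argument of [3] to individual sample paths. The through bit at level $y>A(u)$ arrives at $a=\min\{t\mid A(t)\ge y\}$. The traffic with precedence over this bit is served at rate $C$ whenever it is backlogged, and the bit leaves as soon as that backlog vanishes at or after $a$. Hence the bit has left by time $t$ if and only if, for some $t'\in[a,t]$,

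$$
y-A(s)\le S_a(s,t')\qquad\text{for all }u\le s\le a. \tag{4}
$$

Indeed, Eq. (4) holds if the backlog vanishes at $t'$. If the backlog is positive throughout $[a,t']$, it fails when $s$ is the start of the busy period.

Replacing $a$ by a later time only makes Eq. (4) more restrictive. The through departures are therefore

$$
\Phi^uA(t)=\sup_{u\le a\le t'\le t}\ \min\Bigl\{A(a),\ \inf_{u\le s\le a}\bigl[A(s)+S_a(s,t')\bigr]\Bigr\}. \tag{5}
$$

As the output of a link with capacity $C$, this function is nondecreasing and continuous. Its value at $t$ depends only on the traffic in $[u,t]$. On the path, $D^h=\Phi_h^{-\infty}D^{h-1}$, where the subscript indicates the node.

**Lemma 1 (Sample Path Properties).**

(a) *Bounds.* We have $\inf_{u\le s\le t}[A(s)+S(s,t)]\le\Phi^uA(t)\le A(t)$.

(b) *Comparison.* Let tildes refer to a second node, possibly with other cross traffic and another $\Delta$. Let $g$ be nondecreasing and $\eta\ge0$. Suppose that $\widetilde A\ge A-g$ on $[u,t]$, and that

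$$
\widetilde S_a(s,t')\ge S_a(s,t')-g(s,t')-\eta\qquad\text{for all }u\le s\le a\le t'\le t .
$$

Then $\widetilde\Phi^u\widetilde A\ge\Phi^uA-g-\eta$ on $[u,t]$.

(c) *Restart.* For $u\le u'\le t$ we have $\Phi^uA(t)\le\Phi^{u'}A(t)$. Equality holds if the node is empty at $u'$, that is, if $A(s)+S(s,u')\ge A(u')$ for all $u\le s\le u'$.

*Proof.* For (a), choose $a=t'=t$ for the lower bound, and use $A(a)\le A(t)$ for the upper bound.

For (b), note that $\widetilde A(a)\ge A(a)-g(t)$, and that

$$
\widetilde A(s)+\widetilde S_a(s,t')\ge A(s)+S_a(s,t')-g(t')-\eta ,
$$

where $g(t')\le g(t)$. The same argument applies at each earlier time.

For (c), the terms of Eq. (5) with $a<u'$ are at most $A(u')$, which is the term $a=t'=u'$ of $\Phi^{u'}A(t)$. For $a\ge u'$, restricting the infimum to $s\ge u'$ can only increase it. If the node is empty at $u'$, the restriction has no effect, because for $s<u'$,

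$$
A(s)+S_a(s,t')\ge A(s)+S(s,u')+S_a(u',t')\ge A(u')+S_a(u',t').\qquad\blacksquare
$$

When part (b) is applied along a path, the errors $\eta$ add up, but the function $g$ is paid only once. Taking $g$ constant shows that a concatenation of nodes is monotone in its input and commutes with the addition of constants. Consequently, it does not increase distances in the supremum norm on $[u,t]$.

Part (a) shows that all $D^h$ are finite. If $D^{h-1}(t)=\rho_0t+o(|t|)$, then $\sup_{s\le t}[D^{h-1}(s,t)-S^h(s,t)]=o(|t|)$, since $\delta>0$. By induction, $D^h(t)=\rho_0t+o(|t|)$ for every $h$, almost surely.

### C. Fluctuations of the Traffic

The following lemma is an instance of the coupling method for concentration inequalities [20].

**Lemma 2.** Let $F$ be a measurable function of the trajectories of $Z^1,\dots,Z^n$ on an interval $J$ of length $|J|\ge1$. Suppose that altering these trajectories on a common subinterval of length $L$ changes $F$ by at most $\lambda_{\max}L$. Then, for all $\theta\in\mathbb R$,

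$$
\mathsf E\,e^{\theta(F-\mathsf EF)}\le\exp\bigl(K\theta^2|J|\log^2(2n)\bigr).
$$

*Proof.* Reveal the initial states, and then the trajectories in steps of one time unit. Consider two histories that differ only in the last step revealed. Continue them by running the two copies of each $Z^h$ independently until they meet, and together afterwards.

The meeting times have exponential tails, uniformly in the starting states. The largest of them therefore has mean at most $K\log(2n)$. Thus the conditional expectations of $F$ given the two histories differ by at most $\lambda_{\max}(1+K\log(2n))$. This bounds the increments of the Doob martingale of $F$, and the Azuma–Hoeffding bound applies. $\blacksquare$

With $n=1$, the lemma gives Eq. (3) for $N^h$ when $t-s\ge1$. For $t-s<1$, Eq. (3) follows from Hoeffding's lemma, since $|N^h(s,t)|\le\lambda_{\max}(t-s)$. Hence $N^h$ is sub-Gaussian.

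Let $\operatorname{osc}_JX=\sup_{s,t\in J}|X(s,t)|$. For a sub-Gaussian process, Dudley's inequality [21, Sec. 8.1] gives, for every interval $J$ and all $y,\theta\ge0$,

$$
\mathsf P(\operatorname{osc}_JX>y)\le Ke^{-y^2/(K|J|)},\qquad \mathsf E\,e^{\theta\operatorname{osc}_JX}\le Ke^{K\theta^2|J|}. \tag{6}
$$

## III. Concatenation of $\Delta$-Schedulers

In this section we show that a path of $n$ nodes forgets its past after a time of order $n/\delta^2$. We then use this to show that the backlog of a CBR flow is nearly additive in the number of nodes.

### A. The Memory of a Path

Let $G_n(T)$ be the event that

$$
\sum_{h=1}^nN^h(t_{h-1},t_h)<\frac\delta2|t_0|\qquad\text{for all }t_0\le t_1\le\dots\le t_n=0\text{ with }t_0\le-T .
$$

We bound its probability with moment generating functions, as in [6]. To make the bound uniform in the load, we discretize time in steps of $\delta^{-2}$.

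**Lemma 3.** For any independent sub-Gaussian processes $N^1,\dots,N^n$ with a common constant $K_0$, and any $\delta>0$, the event $G_n(T)$ fails with probability at most $\exp(Kn-\delta^2T/K)$.

*Proof.* Group the sequences $(t_h)$ by the integers $i_h=\lfloor\delta^2|t_h|\rfloor$. Within one group, $[t_{h-1},t_h]$ lies in a fixed interval $J_h$ of length $(i_{h-1}-i_h+1)/\delta^2$. A violation in this group implies $\sum_h\operatorname{osc}_{J_h}N^h\ge i_0/(2\delta)$. By independence and Eq. (6) with $\theta=c\delta$, this has probability at most

$$
K^n\exp\bigl(Kc^2(i_0+n)-ci_0/2\bigr).
$$

For a small constant $c>0$, this is at most $K^ne^{-ci_0/4}$ with a larger $K$. The groups are indexed by $n$ nonnegative differences $i_{h-1}-i_h$, whose sum is $i_0\ge\delta^2T-1$. Summing over them gives at most

$$
K^n(1-e^{-c/8})^{-n}\,e^{-c(\delta^2T-1)/8}.\qquad\blacksquare
$$

For integers $M\ge2$, we set

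$$
T_M=K_1M/\delta^2 .
$$

The constant $K_1\ge\delta_{\max}^2$ is chosen so large that $G_n(T_M)$ fails with probability at most $e^{-4M}$ for all $n\le M$. We require the same when the $N^h$ are replaced by Brownian motions with variance $v$. If the through flow is sub-Gaussian, we also require it for $n=1$ and the process $A_0(t)-\rho_0t$.

**Lemma 4 (Finite Memory).** Suppose that $G_n(T)$ occurs, and that

$$
A_0(s,0)\le(\rho_0+\delta/2)|s|\qquad\text{for all }s\le-T. \tag{7}
$$

Then, for all $0\le k<n$, $u\le-T$, and $t\ge0$,

$$
D^n(t)=\Phi_n^u\cdots\Phi_{k+1}^uD^k(t).
$$

*Proof.* We follow busy periods backwards, as in the construction of exit points in [13]. Set $t_n=0$, and let $t_{h-1}$ minimize $D^{h-1}(s)+S^h(s,t_h)$ over $s\le t_h$. A minimizer exists because this function is continuous and tends to infinity as $s\to-\infty$. By minimality, node $h$ is empty at $t_{h-1}$.

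Lemma 1(a) gives $D^h(t_h)\ge D^{h-1}(t_{h-1})+S^h(t_{h-1},t_h)$. Summing over $h$, we obtain

$$
A_0(0)\ge D^n(0)\ge A_0(t_0)+(\rho_0+\delta)|t_0|-\sum_{h=1}^nN^h(t_{h-1},t_h).
$$

If $t_0\le-T$, this and Eq. (7) contradict $G_n(T)$. Hence $t_0>-T\ge u$.

Let $\widetilde D^k=D^k$ and $\widetilde D^h=\Phi_h^u\widetilde D^{h-1}$ for $h>k$. By Lemma 1(b) and (c), $\widetilde D^h\ge D^h$ on $[u,\infty)$. If $\widetilde D^{h-1}=D^{h-1}$ on $[t_{h-1},\infty)$, then on the same half-line,

$$
\widetilde D^h\le\Phi_h^{t_{h-1}}\widetilde D^{h-1}=\Phi_h^{t_{h-1}}D^{h-1}=D^h ,
$$

again by Lemma 1(c). By induction, $\widetilde D^n=D^n$ on $[0,\infty)$. $\blacksquare$

By shifting the origin, the lemma can be applied at any time.

### B. CBR Through Traffic

Let $U_n(t)$ be the backlog $B_n(t)$ for the input $A_0(t)=\rho_0t$. This is a stationary process. Let $\mu_n$ be a median of $U_n(0)$, and define

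$$
R_M(\varepsilon)=\frac1\delta\,\sqrt{M\log(M/\varepsilon)}\;\log M .
$$

**Lemma 5 (Concentration).** For $M\ge2$, $1\le n\le M$, and $e^{-3M}\le\varepsilon\le1$,

$$
\mathsf P\Bigl(\sup_{|t|\le T_M}|U_n(t)-\mu_n|>KR_M(\varepsilon)\Bigr)\le\varepsilon .
$$

*Proof.* Write $T=T_M$. Let $V(t)$ be the backlog of the CBR flow at time $t$ when the $n$ nodes start empty at $t-3T$. This process is also stationary. By Lemma 4, applied at time $-T$, we have $U_n=V$ on all of $[-T,T]$, except with probability $e^{-4M}\le\varepsilon/3$.

We first consider a fixed time. Alter the trajectories of all $n$ chains on an interval $I$ of length $L$. Lemma 1(b) then applies at every node, in both directions, with $\eta=0$ and the same function $g(t)=\lambda_{\max}|I\cap(-\infty,t]|$. So $V(t)$ changes by at most $\lambda_{\max}L$, regardless of $n$. By Lemma 2,

$$
\mathsf P\bigl(|V(t)-\mathsf EV(0)|>y\bigr)\le2\exp\Bigl(-\frac{\delta^2y^2}{KM\log^2M}\Bigr).
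$$

Cover $[-T,T]$ by a grid with mesh $\ell=1/(M\delta^2)$. The grid has at most $KM^2$ points. Except with probability $\varepsilon/3$, we have $|V(t)-\mathsf EV(0)|\le KR_M(\varepsilon)$ at all of them.

Next, we consider times between grid points. Define

$$
\omega_h=\sup\bigl\{|N^h(s,s+\tau)|\ :\ -4T\le s\le T,\ 0\le\tau\le\ell\bigr\}.
$$

For $|t|\le T$ and $0\le\tau\le\ell$, the value $V(t+\tau)$ equals $V(t)$ computed with all cross traffic shifted by $\tau$. The shift changes $S_a^h$ by at most $2\omega_h$. By Lemma 1(b),

$$
|V(t+\tau)-V(t)|\le2\sum_{h=1}^n\omega_h .
$$

Each $\omega_h$ is bounded by the largest oscillation of $N^h$ on one of $KM^2$ intervals of length $2\ell$. By Eq. (6), all $\omega_h$ are at most $K\sqrt{\ell\log(M/\varepsilon)}$, except with probability $\varepsilon/3$. In that case $\sum_h\omega_h\le KR_M(\varepsilon)$.

This proves the claim with $\mathsf EV(0)$ in place of $\mu_n$. The case $\varepsilon=1/10$ shows that $|\mu_n-\mathsf EV(0)|\le KR_M(1/10)$, which is at most a constant times $R_M(\varepsilon)$ for every $\varepsilon\le1$. $\blacksquare$

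The lemma says that, over the time span remembered by the downstream nodes, the output of a long path is close to a delayed CBR flow. We can therefore cut a path into two parts and compare each part with a path that has CBR input.

**Lemma 6 (Additivity).** There is a constant $b=b(\Delta,\delta)\ge0$ such that, for $H\ge2$ and $e^{-3H}\le\varepsilon\le1$,

$$
\mathsf P\Bigl(\sup_{|t|\le T_H}|U_H(t)-bH|>KR_H(\varepsilon)\Bigr)\le\varepsilon . \tag{8}
$$

*Proof.* Let $n,m\ge1$, $M=n+m$, and $T=T_M$. Let $U'$ be the backlog at time $0$ in nodes $n+1,\dots,M$ when the CBR flow is fed directly to node $n+1$. It has the law of $U_m(0)$.

The event $G_M(T)$ implies the corresponding event for these last $m$ nodes, as is seen by setting $t_0=\dots=t_n$. On this event, Lemma 4 shows that $-U_M(0)$ and $-U'$ are the outputs at time $0$ of the same map $\Phi_M^{-T}\cdots\Phi_{n+1}^{-T}$. The respective inputs are $\rho_0t-U_n(t)$ and $\rho_0t$. This map commutes with constants and does not increase distances, so

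$$
|U_M(0)-\mu_n-U'|\le\sup_{-T\le t\le0}|U_n(t)-\mu_n| .
$$

Apply Lemma 5 with $\varepsilon=1/10$ to $U_M$, $U_n$, and $U'$. With positive probability, all three bounds hold and $G_M(T)$ occurs. This yields the deterministic inequality

$$
|\mu_{n+m}-\mu_n-\mu_m|\le KR_{n+m}(1). \tag{9}
$$

Repeated doubling in Eq. (9) shows that $b_n=\lim_{k\to\infty}2^{-k}\mu_{2^kn}$ exists for all $n\ge1$, and that for $n\ge2$,

$$
|\mu_n-b_n|\le K\sum_{k\ge1}2^{-k}R_{2^kn}(1)\le KR_n(1).
$$

Applying Eq. (9) to $2^kn$ and $2^km$ gives $b_{n+m}=b_n+b_m$. Hence $b_n=bn$ with $b=b_1$, and Eq. (8) follows from Lemma 5. $\blacksquare$

## IV. Output, Backlog, and Delay on Long Paths

We now return to general through traffic. We define the *delay per hop* as

$$
w(\Delta,\delta)=b(\Delta,\delta)/\rho_0 .
$$

**Theorem 1 (Delay per Hop).** Consider the network of Sec. II with any $\Delta\in[-\infty,\infty]$ and $0<\delta\le\delta_{\max}$, and write $w=w(\Delta,\delta)$. For every through flow with rate $\rho_0$ and every $t$, almost surely,

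$$
\lim_{H\to\infty}\frac{W_H(t)}H=w,\qquad\lim_{H\to\infty}\frac{B_H(t)}H=\rho_0w .
$$

If the through flow is sub-Gaussian, the following bounds hold for all $H\ge2$, $e^{-H}\le\varepsilon\le1$, and $s\le t$.

- **End-to-end delay:** $\ \mathsf P\bigl(|W_H(t)-wH|>KR_H(\varepsilon)\bigr)\le\varepsilon$.
- **End-to-end backlog:** $\ \mathsf P\bigl(|B_H(t)-\rho_0wH|>KR_H(\varepsilon)\bigr)\le\varepsilon$.
- **Output burstiness:** $\ \mathsf P\bigl(|D^H(s,t)-A_0(s,t)|>KR_H(\varepsilon)\bigr)\le2\varepsilon$.

The constant $K$ does not depend on $H$, $\Delta$, $\delta$, $\varepsilon$, $s$, or $t$.

Since the bounds are two-sided, the leading term $wH$ cannot be improved. For a fixed violation probability, the burstiness that the path adds to a sub-Gaussian flow is $O(\sqrt H\log^{3/2}H)$, even when the backlog grows linearly. The service curve analysis in [4], which does not assume independence, gives the same bound for both quantities.

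*Proof.* By a time shift, it suffices to treat backlog and delay at $t=0$. Set $T=T_H$ and

$$
\xi=\sup_{|s|\le T}|A_0(s)-\rho_0s| .
$$

Suppose that the hypotheses of Lemma 4, with $n=H$, hold both at time $0$ and at time $T$. Suppose also that $|U_H-bH|\le KR_H(\varepsilon)$ on $[-T,T]$.

By Lemma 4 at time $0$, we may start all nodes empty at $-T$, both for $A_0$ and for the CBR input. On $[0,T]$, the two outputs then differ by at most $\xi$. Therefore,

$$
|D^H(t)-\rho_0t+bH|\le KR_H(\varepsilon)+\xi\qquad\text{for }0\le t\le T. \tag{10}
$$

By Lemma 4 at time $T$, we may compute $D^H(T)$ by starting the nodes empty at time $0$. This gives $D^H(T)\ge A_0(0)=0$. Since $D^H(0)\le0$, continuity implies that $W_H(0)\le T$ and $D^H(W_H(0))=0$. Inserting $t=0$ and $t=W_H(0)$ into Eq. (10), we obtain

$$
\max\bigl\{|B_H(0)-bH|,\ |\rho_0W_H(0)-bH|\bigr\}\le KR_H(\varepsilon)+\xi . \tag{11}
$$

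For a general through flow, the existence of its rate implies that $\xi=o(H)$ almost surely. It also implies that Eq. (7) holds at times $0$ and $T$ for all large $H$. Take $\varepsilon=H^{-2}$. By Lemmas 3 and 6 and the Borel–Cantelli lemma, the remaining assumptions hold for all large $H$. The two limits now follow from Eq. (11).

For a sub-Gaussian through flow, the choice of $K_1$ shows that the hypotheses of Lemma 4 fail with total probability at most $4e^{-4H}\le\varepsilon/3$. After increasing $K$, the bound on $U_H$ fails with probability at most $\varepsilon/3$. By Eq. (6), the same is true of the bound $\xi\le KR_H(\varepsilon)$. Thus Eq. (11) gives the delay and backlog bounds. The output bound follows from $D^H(s,t)-A_0(s,t)=B_H(s)-B_H(t)$. $\blacksquare$

The next result shows that the scheduler affects the leading term at any load, provided that the peak rate of the cross traffic exceeds the link capacity.

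**Theorem 2 (Dependence on the Scheduler).** For fixed $\delta$, the function $\Delta\mapsto w(\Delta,\delta)$ is nondecreasing and continuous on $[-\infty,\infty]$, with $w(-\infty,\delta)=0$. If $\lambda_{\max}>C$, then $w(\Delta,\delta)>0$ for all $\Delta>-\infty$.

*Proof.* We use CBR through traffic. For $\Delta=-\infty$ it is never queued. Monotonicity follows from Lemma 1(b), since $S_a$ is nonincreasing in $\Delta$. Changing a finite $\Delta$ to $\Delta'$ changes $S_a$ by at most $\lambda_{\max}|\Delta-\Delta'|$. By Lemma 1(b), it changes $b$ by at most the same amount.

If $|\Delta|\ge T_H$, a node that starts at $-T_H$ acts as a priority scheduler up to time $0$. On $G_H(T_H)$, the backlog $U_H(0)$ is then the same as for $\Delta=\pm\infty$, with the matching sign. By Eq. (8), the two values of $b$ differ by at most $KR_H(1)/H$. This proves continuity at $\pm\infty$.

For positivity, it suffices to consider finite $\Delta\le0$. Let $a_h$ be the time at which the bit at level $0$ leaves node $h$, with $a_0=0$. Let $Q_c^h(t)=\sup_{s\le t}[A_c^h(s,t)-C(t-s)]$. By Eq. (4),

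$$
a_h-a_{h-1}\ge\bigl[Q_c^h(a_{h-1}+\Delta)/C+\Delta\bigr]_+ .
$$

Since $a_{h-1}$ depends only on the first $h-1$ nodes and $Q_c^h$ is stationary, the right-hand sides are independent and identically distributed. Their mean is positive, because $Q_c^h(0)$ has unbounded support when $\lambda_{\max}>C$. As $W_H(0)=a_H$, the law of large numbers completes the proof. $\blacksquare$

## V. Closed-Form Expressions in Heavy Traffic

We now fix $\rho_0$ and the cross traffic, and let the spare capacity $\delta$ tend to zero. The scheduler may vary with $\delta$.

**Theorem 3 (Heavy-Traffic Formula).** There is a continuous nondecreasing function $\Psi$ on $[-\infty,\infty]$ such that

$$
\delta\,w(\Delta,\delta)\to\Psi(\kappa)\qquad\text{whenever }\delta\to0\text{ and }\delta\Delta\to\kappa .
$$

It satisfies

$$
\Psi(-\infty)=0,\qquad\Psi(0)=\frac v{\rho_0+2\rho_c},\qquad\Psi(\infty)=\frac v{\rho_0}.
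$$

If the through flow is sub-Gaussian, then $\delta W_H(t)/H\to\Psi(\kappa)$ in probability whenever $\delta\to0$, $\delta\Delta\to\kappa$, and $H\to\infty$, with no restriction on their relative speeds.

Every fixed finite $\Delta$ corresponds to $\kappa=0$. To change the leading term, a deadline offset must be at least of order $1/\delta$, the scale of the delay at one node. Since $\Psi$ is continuous, offsets of this order attain every value between the two priority schedulers.

The last statement of the theorem follows from the first and from Theorem 1, because $\delta R_H(\varepsilon)/H$ does not depend on $\delta$ and tends to zero. We prove the rest in three steps.

### A. Division of the Backlog at a Node

Set

$$
p=\frac{\rho_0}{\rho_0+\rho_c},\qquad f_\Delta(q)=\min\bigl\{q,\ p\,[q+\rho_c\Delta]_+\bigr\},
$$

so that $f_{-\infty}(q)=0$, $f_0(q)=pq$, and $f_\infty(q)=q$. In heavy traffic, $f_\Delta(q)$ is the part of a total backlog $q$ that belongs to the through flow. This kind of state space collapse is known for FIFO, priority, and deadline scheduling [2], [22]. We need a version that holds for individual sample paths.

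**Lemma 7.** Let a node start empty at time $0$, fix $t\ge0$, and set

$$
Q=\max_{0\le s\le t}[A(s,t)-S(s,t)],\qquad B=A(t)-\Phi^0A(t).
$$

Let $L>0$ and $\eta\ge0$ satisfy $L\ge Q/\rho_0+Q/\rho_c$ and $\eta\le\rho_cL$. Suppose that

$$
|A(s,s')-\rho_0(s'-s)|\le\eta,\qquad|A_c(s,s')-\rho_c(s'-s)|\le\eta
$$

for all $[s,s']\subset[0,t]$ of length at most $L$. Then $|B-f_\Delta(Q)|\le2\eta$.

*Proof.* Write $z=f_\Delta(Q)$ and $\alpha=z/\rho_0$, so that $\alpha\le Q/\rho_0\le L$. The definition of $f_\Delta$ gives two facts:

(i) If $z<Q$, then $\Delta\le\alpha$ and $Q-\rho_c(\alpha-\Delta)\le z$.

(ii) If $z>0$, then $\Delta>-Q/\rho_c$ and $Q-\rho_c[\alpha-\Delta]_+=z$.

By Eq. (5),

$$
B=\inf_{0\le a\le t'\le t}\max\Bigl\{A(a,t),\ \sup_{0\le s\le a}\bigl[A(s,t)-S_a(s,t')\bigr]\Bigr\}. \tag{12}
$$

For the upper bound, note that $B\le Q$ and $B\le A(0,t)$. We may therefore assume that $z<Q$ and $t>\alpha$. Choose $t'=t$ and $a=t-\alpha$, so that $A(a,t)\le z+\eta$. For $s\le a+\Delta$, fact (i) and $Q\le\rho_cL$ show that the bracket in Eq. (12) is at most

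$$
Q-A_c(a+\Delta,t)\le Q-\rho_c\min\{\alpha-\Delta,L\}+\eta\le z+\eta .
$$

For $s>a+\Delta$, the bracket equals $A(s,t)-C(t-s)$. Cut $[s,t]$ into pieces of length $L$ and one shorter piece. Each full piece contributes at most $\eta-\rho_cL\le0$, and the shorter piece at most $\eta$. Thus $B\le z+\eta$.

For the lower bound, we may assume that $z>2\eta$. Then $Q>2\eta$, so a time $s^*$ at which $Q$ is attained satisfies $s^*<t-L$. Consider any pair $(a,t')$ in Eq. (12). If $a\le t-\alpha$, then $A(a,t)\ge z-\eta$. Otherwise, fact (ii) shows that both $a$ and $a+\Delta$ are at least $t-L$. Hence $s=s^*$ is admissible, and

$$
A(s^*,t)-S_a(s^*,t')=Q+S(t',t)-A_c\bigl((a+\Delta)\wedge t',\,t'\bigr)\ge Q-\rho_c[\alpha-\Delta]_+-2\eta .
$$

By (ii), the right-hand side equals $z-2\eta$. $\blacksquare$

### B. Exchange of Limits

Consider a sequence with $\delta\to0$ and $\delta\Delta\to\kappa$. Fix $n\ge2$, feed $n$ nodes with the CBR flow, and start them empty at $-T_n$. Denote their outputs by $\widetilde D^h$. For $-K_1n\le t\le0$, define

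$$
x_\delta^h(t)=\delta\bigl[\widetilde D^h(t/\delta^2)-\rho_0t/\delta^2\bigr].
$$

By the functional central limit theorem for finite Markov chains [23], the processes $\delta N^h(t/\delta^2)$, normalized to vanish at $0$, converge weakly to independent Brownian motions $\beta^h$ with variance $v$. By the Skorokhod representation, we may assume that they converge uniformly, almost surely.

We claim that $x^h_\delta$ converges uniformly to $x^h$, where $x^0=0$ and

$$
q^h(t)=\sup_{-K_1n\le s\le t}\bigl[x^{h-1}(s,t)+\beta^h(s,t)-(t-s)\bigr],\qquad x^h=x^{h-1}-f_\kappa(q^h). \tag{13}
$$

Assume this for $h-1$. The total backlog $Q^h$ at node $h$ then satisfies $\delta Q^h(t/\delta^2)\to q^h(t)$ uniformly. Apply Lemma 7 with

$$
L=\delta^{-1}\bigl(1+\max_tq^h(t)\bigr)\bigl(1/\rho_0+1/\rho_c\bigr),
$$

and let $\eta$ be the largest deviation of either arrival function from its nominal rate on an interval of length at most $L$. On the rescaled time axis, these intervals have length at most $\delta^2L\to0$. Since $x^{h-1}$ and $\beta^h$ are uniformly continuous, $\delta\eta\to0$. In particular, $\eta\le\rho_cL$ eventually.

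Finally, $\delta f_\Delta(Q)=f_{\delta\Delta}(\delta Q)$, and $f_{\delta\Delta}\to f_\kappa$ uniformly on bounded sets, also for $\kappa=\pm\infty$. Lemma 7 now proves the claim for $h$.

Let $Y_n=-x^n(0)$. Its law depends on the sequence only through $\kappa$. By Lemma 4 and Eq. (8) with $\varepsilon=1/10$,

$$
\mathsf P\bigl(|x^n_\delta(0)+\delta b\,n|\le K\sqrt n\log^{3/2}n\bigr)\ge\tfrac34 ,
$$

where $K$ is independent of $\delta$ and $\Delta$. Since $x_\delta^2(0)$ converges in law, $\delta b$ remains bounded. Any limit point $\bar b$ of $\delta b$ satisfies

$$
\mathsf P\bigl(|Y_n-\bar b\,n|\le K\sqrt n\log^{3/2}n\bigr)\ge\tfrac34\qquad\text{for all }n\ge2. \tag{14}
$$

Two events of probability at least $3/4$ intersect, so at most one number $\bar b$ satisfies Eq. (14). It follows that $\delta b$ converges to a limit that is the same for all sequences with the given $\kappa$. We denote it by $\rho_0\Psi(\kappa)$.

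By Theorem 2, $\Psi$ is nondecreasing and $\Psi(-\infty)=0$. To prove continuity, let $\kappa_j\to\kappa$. Choose $\delta_j\to0$ such that $|\delta_jw(\kappa_j/\delta_j,\delta_j)-\Psi(\kappa_j)|<1/j$. The convergence just proved applies to this sequence and gives $\Psi(\kappa_j)\to\Psi(\kappa)$.

### C. FIFO and Priority Scheduling

For $\kappa=0$ and $\kappa=\infty$ we have $f_\kappa(q)=\pi q$, with $\pi=p$ and $\pi=1$, respectively. A node in Eq. (13) that starts at time $u$ then acts by

$$
\phi^ux(t)=(1-\pi)\,x(t)+\pi\inf_{u\le s\le t}\bigl[x(s)+(t-s)-\beta(s,t)\bigr]. \tag{15}
$$

We use the Brownian form of Burke's theorem, which expresses the reversibility of stationary reflected Brownian motion [12], [17]:

> Let $X$ be a two-sided driftless Brownian motion with variance $\sigma^2$, and let $q(t)=\sup_{s\le t}[X(s,t)-(t-s)]$. Then $q(0)$ is exponential with mean $\sigma^2/2$. The increments of $X-2q$ have the same joint law as those of $X$, and its increments on $(-\infty,0]$ are independent of $q(0)$.

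Let $y^0$ be a two-sided Brownian motion with $y^0(0)=0$, independent of the $\beta^h$, with variance

$$
v_*=\frac{\pi v}{2-\pi}.
$$

Set $y^h=\phi_h^{-\infty}y^{h-1}=y^{h-1}-\pi\bar q^{\,h}$, where $\bar q^{\,h}$ is the total backlog at node $h$.

The process $X=y^0+\beta^1$ has variance $v+v_*=2v/(2-\pi)$. Its covariance with $y^0$ is $v_*=\frac\pi2(v+v_*)$ per unit time. Hence the Brownian motion $X^\perp=y^0-\frac\pi2X$ is independent of $X$, and

$$
y^0=\tfrac\pi2X+X^\perp,\qquad y^1=\tfrac\pi2\bigl(X-2\bar q^{\,1}\bigr)+X^\perp .
$$

By Burke's theorem, the increments of $y^1$ have the same law as those of $y^0$, and those on $(-\infty,0]$ are independent of $\bar q^{\,1}(0)$. The backlogs $\bar q^{\,2}(0),\bar q^{\,3}(0),\dots$ depend only on these past increments and on $\beta^2,\beta^3,\dots$. By induction, the $\bar q^{\,h}(0)$ are independent exponential variables with mean $v/(2-\pi)$. Therefore,

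$$
-\frac{y^n(0)}n=\frac\pi n\sum_{h=1}^n\bar q^{\,h}(0)\ \longrightarrow\ \frac{\pi v}{2-\pi}\qquad\text{almost surely}. \tag{16}
$$

It remains to compare $y^n(0)$ with $x^n(0)$. The map in Eq. (15) is monotone, commutes with constants, and depends only on its input on $[u,t]$. It satisfies Lemma 1(a) and (c) with $S(s,t)=(t-s)-\beta(s,t)$. Also, each $y^h$ is continuous and $o(|t|)$. These are the only properties used in the proof of Lemma 4, which therefore applies with $\rho_0=0$, $\delta=1$, and $N^h=\beta^h$.

For $T=K_1n$, its hypotheses hold with probability tending to one. This follows from the choice of $K_1$ and from $y^0(t)=o(|t|)$. When they hold, $y^n(0)$ and $x^n(0)$ are the outputs of the same nodes, started at $-K_1n$, for the inputs $y^0$ and $0$. Thus

$$
|y^n(0)-x^n(0)|\le\sup_{-K_1n\le t\le0}|y^0(t)| ,
$$

and the right-hand side is of order $\sqrt n$ in probability.

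By Eq. (16), $Y_n/n\to\pi v/(2-\pi)$ in probability. By Eq. (14), this limit equals $\rho_0\Psi(\kappa)$. Inserting $\pi=p$ and $\pi=1$ gives

$$
\Psi(0)=\frac{pv}{(2-p)\rho_0}=\frac v{\rho_0+2\rho_c},\qquad\Psi(\infty)=\frac v{\rho_0}.
$$

This completes the proof of Theorem 3. $\blacksquare$

## VI. Evaluation

We use the heavy-traffic formulas to compare schedulers and to assess network decomposition. The numbers below are limits as $\delta\to0$, computed from Eqs. (1) and (2). The share $p=1/60$ is that of the example in [4], which has 10 through flows and 590 cross flows.

### A. The Cost of Low Priority

The ratio of the delay under low priority to the delay under FIFO is $1/p$ at a single link and $2/p-1$ on a long path.

| Share $p$ of through traffic | Single link | Long path |
|---|---|---|
| $1/2$ | 2 | 3 |
| $1/10$ | 10 | 19 |
| $1/60$ | 60 | 119 |

Sec. V-C explains the difference. The delay per hop is given by Eq. (1) with the variance $v_0$ of the source replaced by $v_*$. Under low priority, $v_*$ equals the full variance $v$ of the cross traffic. Under FIFO, it is only $pv/(2-p)$.

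### B. Accuracy of Decomposition

A decomposition analysis applies Eq. (1) at every node with the original variance $v_0$. If through and cross traffic are aggregates of independent, identical sources, then $v_0=vp/(1-p)$. The ratio of this estimate to the actual delay per hop is $(2-p)/(2-2p)$ for FIFO and $1/(2-2p)$ for low priority.

| Share $p$ of through traffic | FIFO or fixed finite $\Delta$ | Low priority |
|---|---|---|
| $1/2$ | 1.500 | 1.000 |
| $1/10$ | 1.056 | 0.556 |
| $1/60$ | 1.008 | 0.508 |

The numerical bounds in [4] suggested that decomposition remains valid for some schedulers other than FIFO. For a small through flow in heavy traffic, Theorem 3 confirms this for the delay per hop under every fixed finite $\Delta$. Under low priority, decomposition misses about half of the delay.

## VII. Conclusions

On a path of identical $\Delta$-schedulers with independent Markov-modulated cross traffic, each scheduler has a well-defined delay per hop. We estimated the convergence to this limit uniformly in the scheduler and the load, and used the estimate to compute the limit in heavy traffic. In that regime, a long path widens the gap between FIFO and low priority, and deadline offsets take effect on the scale of the delay at one node.

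We have not obtained closed forms for $w$ at a fixed load, or for $\Psi(\kappa)$ at finite $\kappa\ne0$. The constants in the error terms are not explicit, and we do not claim that the order $\sqrt H$ of these terms is optimal. Independence of the cross traffic between nodes is essential to our proofs, whereas the upper bounds of [4] hold without it.
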